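\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Group Symmetry and the Uniqueness of Robust Covariance Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which constraints can be imposed on Tyler's covariance estimator without losing uniqueness or creating spurious local minima. Soloveychik and Wiesel showed that invariance under a group of orthogonal matrices is such a constraint, because it defines a geodesically convex set. We strengthen their theorem to an equivalence. A closed cone of positive definite matrices has either property, for all nondegenerate samples, if and only if it is geodesically convex. A cone defined by polynomial equations has them if and only if it is the fixed-point set of a group acting on a tensor power of the covariance, and a group of order two always suffices. Every other linear constraint on the covariance or on its inverse produces arbitrarily deep spurious minima with positive probability, at every sample size greater than the dimension. This bound on the sample size cannot be lowered. Applications include Kronecker, Toeplitz and graphical models, as well as Student and generalized Gaussian likelihoods.
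\end{abstract}

\section{Introduction}

Robust estimates of a covariance matrix are usually defined by a minimization and computed by local descent. The standard example is Tyler's estimator \cite{tyler}. Its objective is convex along the geodesics of the positive definite cone ($g$-convex), so local descent is reliable \cite{amr,wiesel}. Applications often supply a constraint on the unknown matrix, and one needs to know which constraints preserve this reliability.

Soloveychik and Wiesel \cite{sw} proved that the matrices invariant under a group of orthogonal transformations form a $g$-convex set. This covers circulant, persymmetric and proper covariances, and the resulting estimator was analyzed in \cite{stw}. Other sufficient conditions are known. They include Kronecker structure \cite{wiesel}, invariance under groups of invertible matrices \cite{ms} or under isometries \cite{dp}, and Mostow's Lie triple condition \cite{mostow,tl}. Among linear models, the Jordan algebras studied by Jensen \cite{jensen} are $g$-convex.

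These results say nothing about constraints that are not $g$-convex, and experience with other likelihoods suggests that many of them could be harmless. The Gaussian likelihood can be multimodal for Toeplitz covariances \cite{stz}, but it is unimodal under every linear constraint on the inverse. Zhang, Wiesel and Greco \cite{zwg} proved uniqueness for chordal graphical models under the generalized Gaussian likelihood with shape $\beta\ge 1/2$. They observed the same behavior in experiments with smaller $\beta$, and pointed out that a claim of uniqueness for the banded Tyler estimator had no detailed proof. Vogel and Tyler \cite{vt} left the uniqueness of graphical M-estimators open. Descent algorithms for Tyler's objective under convex constraints were developed in \cite{sbp}.

Our main result closes the gap between sufficient and necessary conditions. For Tyler's objective, $g$-convexity of the constraint is necessary both for uniqueness and for the absence of spurious local minima, with no smoothness assumption on the constraint. Among polynomial constraints, the $g$-convex ones are exactly the group symmetries, once the group may act on a tensor power of the covariance. The theorem of \cite{sw} is one implication of this equivalence, for the first tensor power. For linear models we show that the failure occurs at every sample size at which the unconstrained estimator is well defined. To our knowledge these converses are new. They are analogues of the Bunt--Motzkin theorem, by which a closed Euclidean set with unique nearest points is convex; see \cite{bwyy} for that theorem and its Bregman version. The bad samples have positive probability, but we do not claim that this probability is large.

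Section II collects the definitions. Section III states and proves the main theorem, and Section IV applies it to particular structures and likelihoods. The last two sections give a consequence for the usual iteration and an explicit example.

\section{Geodesic Convexity}

Let $p\ge2$. We write $\cP$ for the real positive definite $p\times p$ matrices, $|Q|$ for the determinant, $\|Q\|$ for the spectral norm, and $\Pi_W$ for the orthogonal projector onto a subspace $W$. The geodesic through $Q_0,Q_1\in\cP$ is
\begin{equation}\label{geo}
Q_t=Q_0^{1/2}\big(Q_0^{-1/2}Q_1Q_0^{-1/2}\big)^tQ_0^{1/2}.
\end{equation}
A set is $g$-convex if it contains $Q_t$, $0\le t\le1$, whenever it contains $Q_0$ and $Q_1$. A function is $g$-convex if it is convex in $t$ along geodesics. Every local minimum of a $g$-convex function on a $g$-convex set is global. Formula \eqref{geo} commutes with inversion and with congruences $Q\mapsto TQT^T$, where $T$ is invertible \cite{bhatia}.

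\begin{definition}
A \emph{structure} is a nonempty, relatively closed set $\cM\subset\cP$ that is invariant under positive scaling. It is \emph{algebraic of degree $d$} if it is the common zero set in $\cP$ of homogeneous polynomials of degree at most $d$, where $d\ge1$. It is \emph{linear} if $\cM=\cV\cap\cP$ for a linear space $\cV$ of symmetric matrices, and \emph{inverse-linear} if $\{Q^{-1}:Q\in\cM\}$ is linear. We put $\cM_1=\{Q\in\cM:|Q|=1\}$.
\end{definition}

For a sample $X=(x_1,\dots,x_n)$ of nonzero vectors, Tyler's objective is
\begin{equation}\label{loss}
L_X(Q)=w\sum_{i=1}^n\log(x_i^TQ^{-1}x_i)+\log|Q|,\qquad w=\frac pn .
\end{equation}
It is invariant under scaling of $Q$, so any other normalization may replace $|Q|=1$. Also $L_{TX}(TQT^T)-L_X(Q)$ is constant, so we may apply congruences freely.

Call $X$ \emph{admissible} if every subspace $0\ne V\ne\R^p$ contains fewer than $n\dim V/p$ of its points. This requires $n>p$, and then it holds for Lebesgue almost every sample.

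\begin{prop}[see \cite{amr,dps,dt}]\label{known}
The function $L_X$ is $g$-convex. Its sublevel sets in $\cP_1$ are all compact if and only if $X$ is admissible, and in that case it is strictly $g$-convex on $\cP_1$.
\end{prop}

For the ``only if'' part, note that if $V$ violates admissibility, then $L_X$ is bounded above along $Q^{-1}=\epsilon\Pi_V+\Pi_{V^\perp}$ as $\epsilon\to0$.

A local minimum is \emph{spurious} if it is not global. We use a form of this notion that is stable under perturbation.

\begin{definition}
Let $f$ be continuous on a relatively closed set $S\subset\cP$, and let $h\ge0$. A \emph{trap of depth $h$} is a nonempty, relatively open set $U\subset S$ with compact closure in $S$ such that, with $\mu=\min_{\overline U}f$,
\[
f>\mu+h\ \text{ on the relative boundary }\partial U,\qquad \inf_Sf<\mu-h .
\]
A trap with no stated depth has $h=0$.
\end{definition}

A minimizer over $\overline U$ is a spurious local minimum. The defining inequalities are strict and involve only $\overline U$ and one further point. Hence a trap survives perturbations of $f$ that are small on compact sets. In particular, if $L_X$ has a trap for one sample, admissible or not, then it has a trap of the same depth for an open set of samples. That set has positive probability under every population with a positive density, including a correctly specified one.

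\section{Tensor Group Symmetry}

Let $\cK$ be a group of invertible $p^k\times p^k$ matrices, and let $Q^{\otimes k}$ be the $k$-th Kronecker power of $Q$. Define
\begin{equation}\label{Fk}
\cF_k(\cK)=\{Q\in\cP:\ JQ^{\otimes k}J^T=Q^{\otimes k}\ \text{ for all }J\in\cK\}.
\end{equation}
When nonempty, this is an algebraic structure of degree $k$. The sets treated in \cite{sw} are those with $k=1$ and $\cK$ orthogonal.

\begin{theorem}\label{main}
For every structure $\cM$ the following are equivalent.
\begin{itemize}
\item[(a)] $\cM$ is $g$-convex.
\item[(b)] For every admissible sample, $L_X$ has exactly one global minimizer on $\cM_1$.
\item[(c)] For infinitely many $n$, almost every sample of size $n$ gives no spurious local minimum of $L_X$ on $\cM_1$.
\end{itemize}
If $\cM$ is algebraic of degree $d$, they are also equivalent to
\begin{itemize}
\item[(d)] $\cM=\cF_k(\cK)$ for some $k$ and $\cK$.
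\end{itemize}
One can then take $k=2d$ and $\cK=\{I,J\}$ with $J^2=I$, and $J$ orthogonal if $I\in\cM$.

If $\cM$ is linear or inverse-linear, (a)--(c) are also equivalent to
\begin{itemize}
\item[(e)] For at least one $n>p$, almost every sample of size $n$ gives no spurious local minimum of $L_X$ on $\cM_1$.
\end{itemize}
More precisely, if a linear or inverse-linear structure is not $g$-convex, then for every $n>p$ and every $h\ge0$ there is a nonempty open set of samples of size $n$ for which $L_X$ has a trap of depth $h$ on $\cM_1$.
\end{theorem}

By Proposition \ref{known}, (a) implies (b), (c) and (e). The next three subsections prove the remaining assertions.

\subsection{Algebraic structures}

Kronecker powers respect products and real powers of positive definite matrices. So $Q_t^{\otimes k}$ is the geodesic through $Q_0^{\otimes k}$ and $Q_1^{\otimes k}$. A congruence that fixes these two points fixes the whole geodesic. Thus (d) implies (a).

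For the converse we adapt Chevalley's description of an algebraic group as the stabilizer of a subspace \cite[\S5]{borel}. Assume (a), and first suppose that $I\in\cM$. A polynomial evaluated along \eqref{geo} is analytic in $t$, so $Q_0,Q_1\in\cM$ implies $Q_t\in\cM$ for all real $t$. Taking $Q_0=I$ shows that $\cM$ is closed under real powers. Taking $Q_0=A^{-1}$, $Q_1=Q$ and $t=2$ then gives
\begin{equation}\label{QAQ}
QAQ\in\cM\qquad(A,Q\in\cM).
\end{equation}

Let $\cW$ be the span of $\{A^{\otimes d}:A\in\cM\}$. Identify the $p^d\times p^d$ matrices with $\R^{p^{2d}}$, and put $J=2\Pi_{\cW}-I$. For $Q\in\cP$, the symmetric matrix $Q^{\otimes 2d}$ represents the map $Y\mapsto Q^{\otimes d}YQ^{\otimes d}$. It commutes with $J$ exactly when it maps $\cW$ into itself. By \eqref{QAQ}, this holds for $Q\in\cM$.

Conversely, if it holds for some $Q\in\cP$, then $(Q^2)^{\otimes d}\in\cW$, since $I^{\otimes d}\in\cW$. Let $f$ be one of the polynomials defining $\cM$. Then $f(A)(\tr A)^{d-\deg f}$ is a linear function of $A^{\otimes d}$ that vanishes on $\cW$. Hence $f(Q^2)=0$. So $Q^2\in\cM$, and therefore $Q\in\cM$.

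We have shown that $\cM=\cF_{2d}(\{I,J\})$. A general structure is $T\cM T^T$ with $I\in\cM$, and it suffices to conjugate $J$ by $T^{\otimes2d}$. \qed

\subsection{General structures}

We show that if (a) fails, then for every sufficiently large $n$ there is an admissible sample of size $n$ with two global minimizers, and another with a trap. This refutes (b) and (c). The samples lie close to the coordinate axes. Hadamard's inequality then forces the minimizers to be nearly diagonal, and the small displacements of the sample determine the objective on the diagonal matrices.

We start with a standard fact about penalties. By convention, $\inf\emptyset=+\infty$.

\begin{lemma}\label{pen}
Let $f\ge0$ be continuous on a metric space $S$, with zero set $S_0$. Let $f_k=\lambda_kf+q_k$, where $\lambda_k\to\infty$ and $q_k$ converges to a continuous function $q$ uniformly on compact sets. Suppose that for each real $a$, one compact set contains $\{f_k\le a\}$ for all large $k$. Then $\inf_Sf_k\to\inf_{S_0}q$.
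\end{lemma}

\begin{proof}
Evaluation at points of $S_0$ gives $\limsup_k\inf_Sf_k\le\inf_{S_0}q$. If $f_k(s_k)\le a$ along a subsequence, then $(s_k)$ has a cluster point $s$, and this point satisfies $f(s)=0$ and $q(s)\le a$. This gives the matching lower bound.
\end{proof}

Let $u$ be a continuous function on $S$, and let $f_\theta$, $\theta\in[-1,1]$, be a family of functions. Write $m^-_\theta$, $m^0_\theta$, $m^+_\theta$ for the infima of $f_\theta$ over the closed sets $\{u\le-1\}$, $\{|u|\le1\}$, $\{u\ge1\}$. We say that the family \emph{switches} on $S$ if
\begin{equation}\label{switch}
\max(m_\theta^-,m_\theta^+)<m_\theta^0\ \text{ for all }\theta,\qquad m^-_{-1}<m^+_{-1},\qquad m^+_1<m^-_1 .
\end{equation}

Switching passes from a limit to its approximations. Suppose that $f_{k,\theta_k}=\lambda_kf+q_{k,\theta_k}$ satisfies the hypotheses of Lemma \ref{pen}, with limit $q_\theta$, whenever $\theta_k\to\theta$. If $q_\theta$ switches on $S_0$, then $f_{k,\theta}$ switches on $S$ for all large $k$. Otherwise we could take a convergent subsequence of parameters violating \eqref{switch}, and Lemma \ref{pen} on the three closed sets would give a contradiction.

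Let $E=\{t\in\R^p:\sum_jt_j=0\}$.

\begin{lemma}\label{flat}
Let $\Gamma\subset E$ be closed and not convex. There are $b\in E$, an affine function $u$ on $\R^p$, and positive continuous functions $c_{ij}(\theta)$ such that the family
\begin{equation}\label{g}
g_\theta(t)=\sum_{i\ne j}c_{ij}(\theta)e^{t_i-t_j}+b^Tt
\end{equation}
switches on $\Gamma$.
\end{lemma}

\begin{proof}
The first step is the differentiability argument familiar from the theory of Chebyshev sets \cite{bwyy}. The function $g(t)=\sum_{i\ne j}e^{t_i-t_j}$ grows superlinearly on $E$. Choose $t^*\notin\Gamma$ on a segment with endpoints $t',t''\in\Gamma$, and put
\[
\varphi(b)=\min_{t\in\Gamma}\,\big[g(t)+b^T(t-t^*)\big],\qquad b\in E .
\]
Then $\varphi\le\max(g(t'),g(t''))$. The minimizers stay bounded when $b$ does. If the minimizer $t(b)$ were unique for every $b$, it would therefore be continuous, and $\varphi$ would be differentiable with gradient $t(b)-t^*$. The norm of this gradient is at least $\operatorname{dist}(t^*,\Gamma)>0$. But for any $\epsilon>0$, the gradient has norm at most $\epsilon$ at a maximizer of $\varphi(b)-\epsilon\sqrt{1+\|b\|^2}$. This is a contradiction.

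So for some $b_0$, the compact set $S_0$ of minimizers of $g(t)+b_0^Tt$ on $\Gamma$ has at least two points. Some difference $t_i-t_j$ is then nonconstant on $S_0$. Choose $\gamma\in\R$ and $\alpha>0$ so that $u=(t_i-t_j-\gamma)/\alpha$ has minimum $-4$ and maximum $4$ on $S_0$. The family $q_\theta=-\cosh(\alpha(u+\theta))$ switches on $S_0$, because there
\[
m_\theta^\pm=-\cosh(\alpha(4\pm\theta)),\qquad m_\theta^0\ge-\cosh(2\alpha).
\]

Let $f$ be $g(t)+b_0^Tt$ minus its minimum on $\Gamma$. The function $q_\theta$ is a combination of $e^{t_i-t_j}$ and $e^{t_j-t_i}$ with coefficients continuous in $\theta$. So there is $k_0$ such that for $k\ge k_0$ the family $kf+q_\theta$ has the form \eqref{g}, up to an additive constant. On $\Gamma$ it is at least $k_0f+q_\theta$, whose sublevel sets are bounded uniformly in $\theta$. Hence $kf+q_\theta$ switches on $\Gamma$ for large $k$.
\end{proof}

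Now let $\cM$ fail to be $g$-convex. Choose two points of $\cM_1$ whose geodesic leaves $\cM_1$, and make both diagonal by a congruence of determinant one. Then
\[
\Gamma=\{t\in E:\diag(e^{-t_1},\dots,e^{-t_p})\in\cM\}
\]
is closed and not convex. Take $b$, $u$, $c_{ij}$ from Lemma \ref{flat}. Write $K=Q^{-1}$, and extend $u$ to $\cP_1$ by substituting $t_j=\log K_{jj}$.

\emph{The sample.} Put $\eta=n^{-1/4}$. Let $X(n,\theta)$ consist of the $2p(p-1)$ vectors
\[
e_j\pm\eta\sqrt{c_{ij}(\theta)}\,e_i,\qquad i\ne j,
\]
with respective multiplicities
\[
\frac{n}{2p(p-1)}\Big(1+\frac{\eta^2b_j}{p-1}\Big)+O(1).
\]
Since $\sum_jb_j=0$, for large $n$ these can be chosen as positive integers with sum $n$, independent of $\theta$.

The average of $\log(K_{jj}\pm2\eta\sqrt{c_{ij}}K_{ij}+\eta^2c_{ij}K_{ii})$ over the two signs is
\[
\log K_{jj}+\eta^2c_{ij}\Big(\frac{K_{ii}}{K_{jj}}-\frac{2K_{ij}^2}{K_{jj}^2}\Big)+O(\eta^3).
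\]
Rounding the multiplicities changes the objective by $O(1/n)=O(\eta^4)$. Hence, uniformly in $\theta$ and on compact subsets of $\cP_1$,
\begin{equation}\label{expand}
f_{n,\theta}:=\frac{p-1}{\eta^2}L_{X(n,\theta)}=\frac{p-1}{\eta^2}H+G_\theta+o(1),
\end{equation}
where
\[
H=\sum_j\log K_{jj},\qquad
G_\theta=\sum_jb_j\log K_{jj}+\sum_{i\ne j}c_{ij}(\theta)\Big(\frac{K_{ii}}{K_{jj}}-\frac{2K_{ij}^2}{K_{jj}^2}\Big).
\]
By Hadamard's inequality, $H\ge0$ on $\cP_1$, with equality exactly at the diagonal matrices. On these matrices $G_\theta=g_\theta$.

\emph{Compactness.} Fix $a>\max_\theta g_\theta(0)$. Choose an open geodesic ball $\cB\subset\cP_1$ about $I$ so large that $g_\theta>a+1$ at the diagonal points of $\partial\cB$, for all $\theta$. Apply Lemma \ref{pen} on the compact set $\partial\cB$, along convergent sequences of $\theta$. It shows that for large $n$ and all $\theta$ we have $f_{n,\theta}>a$ on $\partial\cB$. Also $f_{n,\theta}(I)<a$, by \eqref{expand}.

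The function $f_{n,\theta}$ is convex along the geodesic rays from $I$. So it exceeds $a$ everywhere outside $\cB$, and grows at least linearly with the distance from $I$. This verifies the compactness hypothesis of Lemma \ref{pen}. By Proposition \ref{known}, it also shows that $X(n,\theta)$ is admissible.

\emph{Conclusion.} It follows that $f_{n,\theta}$ switches on $\cM_1$ for all large $n$. Fix two points of $\Gamma$, one with $u\le-1$ and one with $u\ge1$. Take $a$ also larger than all values of $g_\theta$ at these points. For large $n$, the infima $m_\theta^\pm$ of $f_{n,\theta}$ are then less than $a$ and are attained in $\cB$. Thus they are continuous in $\theta$.

By \eqref{switch}, some $\theta$ has $m_\theta^-=m_\theta^+<m_\theta^0$, which gives two distinct global minimizers. At $\theta=1$, the set $\cM_1\cap\cB\cap\{u<-1\}$ is a trap. Indeed, its minimum is $m_1^-$, its boundary values are at least $\min(a,m_1^0)>m_1^-$, and $m_1^+<m_1^-$. \qed

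\subsection{Linear and inverse-linear structures}

The preceding construction needs many samples. To reach $n=p+1$ we use the singular matrices on the boundary of the structure.

Let $\cV$ be a linear space of symmetric matrices that meets $\cP$, and let $\cV_+$ be the set of its positive semidefinite elements. A subspace of $\R^p$ is called a \emph{range} if it equals the column space $\ran A$ of some $A\in\cV_+$.

\begin{lemma}\label{ranges}
Suppose that $\cV\cap\cP$ is not $g$-convex. After a congruence, there are an orthogonal decomposition $\R^p=W\oplus Z$ with $Z\ne0$ and a subspace $0\ne D\subsetneq W$ such that:
\begin{itemize}
\item[(i)] $\Pi_W\in\cV$, and $R=D\oplus Z$ is a range;
\item[(ii)] $D$ contains no nonzero range;
\item[(iii)] there is $c>0$ such that $x^TB^{-1}x\ge c\|B^{-1}\|\|x\|^2$ for all $x\in D$ and all positive definite $B$ on $W$ with $B\oplus0\in\cV$.
\end{itemize}
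\end{lemma}

\begin{proof}
Call a range \emph{good} if its intersection with every range is a range, and \emph{bad} otherwise. This distinction is invariant under congruence.

We use a version inside $\cV$ of the shorted operator \cite{anderson}. Given $A\in\cV_+$ and a subspace $V$, choose $B=B(A,V)$ of maximal trace subject to
\[
B\in\cV,\qquad 0\preceq B\preceq A,\qquad \ran B\subset V .
\]
Then
\begin{equation}\label{short}
\ran(A-B)\cap V\ \text{ contains no nonzero range,}
\end{equation}
since otherwise a small multiple of the corresponding element of $\cV_+$ could be added to $B$.

\emph{Step 1. If $\Pi\in\cV$ is an orthogonal projector and $V\subset\ran\Pi$ is a good range, then $\Pi_V\in\cV$.}
Take $B=B(\Pi,V)$. The intersection in \eqref{short} is a range, so it is zero. The matrix $B-B^2=B(\Pi-B)=(\Pi-B)B$ has its columns in this intersection, so $B$ is an orthogonal projector. The orthogonal complement of $\ran B$ in $V$ lies in the same intersection. Thus $B=\Pi_V$.

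\emph{Step 2. A bad range exists.}
Suppose not, and take $Q_0,Q_1\in\cV\cap\cP$. After a congruence, $Q_0=I$. By Step 1, the projector onto each range belongs to $\cV$. Subtract from $Q_1$ its least positive eigenvalue times the projector onto its range, and repeat with the remainder. This shows that all spectral projectors of $Q_1$ lie in $\cV$. Hence $Q_1^t\in\cV$, so $\cV\cap\cP$ is $g$-convex, contrary to the hypothesis.

\emph{Step 3. The decomposition.}
Let $W$ be a bad range of least dimension. Clearly $0\ne W\ne\R^p$. Choose $A\in\cV_+$ such that $\ran A\cap W$ is not a range. Fix $Q_0\in\cV\cap\cP$, and for $\delta>0$ put
\[
A_\delta=A+\delta Q_0,\qquad B_\delta=B(A_\delta,W),\qquad R_\delta=\ran(A_\delta-B_\delta).
\]
Since $A_\delta$ is invertible, $R_\delta+W=\R^p$.

Suppose that $R_\delta\cap W=0$ for all $\delta$. Choose a matrix $0\preceq Y\preceq A$, not necessarily in $\cV$, with $\ran Y=\ran A\cap W$. Let $P_\delta$ be the projection onto $W$ along $R_\delta$. Then
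\[
Y=P_\delta YP_\delta^T\preceq P_\delta A_\delta P_\delta^T=B_\delta\preceq A_\delta .
\]
A cluster point $B\in\cV$ of $B_\delta$ as $\delta\to0$ satisfies $Y\preceq B\preceq A$ and $\ran B\subset W$. So $\ran B=\ran A\cap W$, a contradiction.

We can therefore choose $R=R_\delta$ with $D=R\cap W\ne0$. By \eqref{short}, (ii) holds, and in particular $D\ne W$. Let $Z$ be a complement of $D$ in $R$. Then $\R^p=W\oplus Z$. A congruence makes this sum orthogonal and carries an element of $\cV_+$ with range $W$ to $\Pi_W$. This gives (i).

\emph{Step 4. Proof of (iii).}
If (iii) fails, there are unit vectors $x_k\in D$ and matrices $B_k$ as in (iii), with least eigenvalue $1$, such that $x_k^TB_k^{-1}x_k\to0$. The subspace $W_k=\ran\big((B_k\oplus0)-\Pi_W\big)$ is a range properly contained in $W$. It is good by minimality, so $\Pi_{W_k}\in\cV$ by Step 1. Moreover,
\[
\|x_k-\Pi_{W_k}x_k\|^2\le x_k^TB_k^{-1}x_k\to0 .
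\]
Passing to a subsequence, we get in the limit a projector $\Pi_{W'}\in\cV$ with $W'\subsetneq W$, and a unit vector in $W'\cap D$. The range $W'$ is good. So $W'\cap R$ is a nonzero range contained in $D$, contradicting (ii).
\end{proof}

Fix $n>p$, so that $w<1$, and fix $h\ge0$. Since traps are stable, it suffices to construct one sample of size $n$ with a trap of depth $h$. In both cases below, $\cV\cap\cP$ is not $g$-convex, and we use the notation of Lemma \ref{ranges}.

\medskip
\noindent\textbf{The linear case: $\cM=\cV\cap\cP$.}
Put $r=\dim R$, $z=\dim Z$, $s=p-r\ge1$ and $m=n-s>r$. The sample $X$ consists of vectors $x_1,\dots,x_m\in R\setminus Z$, any $r$ of which are independent, and an orthonormal basis $y_1,\dots,y_s$ of $R^\perp\subset W$.

Consider the auxiliary structure
\[
\cN=\{Q\in\cP:\ Q_{WW}\oplus0\in\cV\},
\]
where subscripts denote blocks. We claim that $L_X$ has compact sublevel sets on $\cN_1$. Below, $c,C>0$ do not depend on $Q$, and $\log^+=\max(\log,0)$.

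Scale $Q\in\cN$ so that $A=(Q_{WW})^{-1}$ has norm one, and put $K=Q^{-1}$. Block inversion gives
\[
K\succeq A\oplus0,\qquad |K|=|A|\,|K_{ZZ}| .
\]
Arrange the numbers $x_i^TKx_i$ as $a_1\ge\dots\ge a_m$. Each $x_i$ has a nonzero component in $D$, so $a_i\ge c$ by (iii).

Let $\mu_1\ge\dots\ge\mu_r$ be the eigenvalues of the compression of $K$ to $R$. The $r-j+1$ vectors with the smallest values $a_i$ span a subspace of dimension $r-j+1$ on which $x^TKx\le Ca_{m-r+j}\|x\|^2$. The Courant--Fischer principle gives $a_{m-r+j}\ge c\mu_j$. The first $m-r=n-p$ values are at least $a_{m-r+1}$, so
\begin{equation}\label{e1}
\sum_{i=1}^m\log a_i\ge(n-p)\log^+\mu_1+\sum_{j=1}^z\log^+\mu_j-C .
\end{equation}
Let $\nu$ be the least eigenvalue of $K_{ZZ}$. Since $Z\subset R$, interlacing gives
\begin{equation}\label{e2}
\log|K_{ZZ}|\le\sum_{j=1}^z\log^+\mu_j-\log^+(1/\nu).
\end{equation}
Next, $\min(1,y_j^TKy_j)\ge y_j^TAy_j$. Hadamard's inequality and $\|A\|=1$ give $\prod_jy_j^TAy_j\ge|A|$. Thus
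\begin{equation}\label{e3}
\sum_{j=1}^s\log(y_j^TKy_j)\ge\sum_{j=1}^s\log^+(y_j^TKy_j)+\log|A| .
\end{equation}
Combining \eqref{e1}--\eqref{e3} with the identity $w(n-p)=(1-w)p$, we obtain
\[
L_X(Q)\ge(1-w)(p-z)\log^+\mu_1+w\sum_{j=1}^s\log^+(y_j^TKy_j)+\log^+\frac1\nu+(1-w)\log\frac1{|A|}-C .
\]
The first four terms are nonnegative, and their coefficients are positive. On a sublevel set, therefore, $\tr K\le r\mu_1+\sum_jy_j^TKy_j$ is bounded above, and $|K|\ge|A|\nu^z$ is bounded away from zero. This proves the claim.

Now let $T_\delta=\Pi_W+\delta^{-1}\Pi_Z$ and $\cM^\delta=T_\delta\cM T_\delta$. As $\delta\to0$, these structures have two properties.
\begin{itemize}
\item They contain a convergent family. For a fixed $Q_0\in\cM$,
\[
T_\delta(\Pi_W+\delta^2Q_0)T_\delta\to Q_*:=I_W\oplus(Q_0)_{ZZ}\in\cN .
\]
\item Every cluster point $Q\in\cP$ of matrices $Q^\delta\in\cM^\delta$ lies in $\cN$. Indeed, along a subsequence the matrices $T_\delta^{-1}Q^\delta T_\delta^{-1}\in\cV$ tend to $Q_{WW}\oplus0$.
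\end{itemize}
By the claim, there is an open geodesic ball $\cB\subset\cP_1$ that contains $\{Q\in\cN_1:L_X(Q)\le L_X(Q_*)+h+1\}$. For small $\delta$, the first property gives a point of $\cM_1^\delta\cap\cB$ with $L_X<L_X(Q_*)+1$. The second property and the compactness of $\partial\cB$ give $L_X>L_X(Q_*)+h+1$ on $\cM_1^\delta\cap\partial\cB$. Fix such a $\delta$.

Since $T_\delta R=R$, the space $T_\delta\cV T_\delta$ contains a matrix $Y\succeq0$ with range $R$. Take $Q'\in\cM^\delta$ and let $Q=Y+\epsilon Q'$ with $\epsilon\to0$. Then $x_i^TQ^{-1}x_i=O(1)$, $y_j^TQ^{-1}y_j=O(1/\epsilon)$ and $|Q|=O(\epsilon^s)$. Hence
\[
L_X(Q)\le(1-w)s\log\epsilon+O(1)\to-\infty .
\]
So $\cM_1^\delta\cap\cB$ is a trap of depth $h$. Undoing the congruence $T_\delta$ gives a sample with such a trap on $\cM_1$.

\medskip
\noindent\textbf{The inverse-linear case: $\cM=\{K^{-1}:K\in\cV\cap\cP\}$.}
We need one more estimate.

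\begin{lemma}\label{had}
Let $\cS$ be a compact set of positive semidefinite matrices of norm one. Suppose that for each $K\in\cS$ the points of $X$ in $\ker K$, counted with repetitions, are linearly independent. Then there is $C$ such that
\[
L_{X'}(K^{-1})\ge(1-w)\log(1/|K|)-C
\]
for all invertible $K\in\cS$ and all samples $X'$ close to $X$.
\end{lemma}

\begin{proof}
By compactness, it suffices to treat $K$ near a fixed $K_0\in\cS$. For $x_i\notin\ker K_0$, the number $(x_i')^TKx_i'$ is bounded away from zero. Complete the remaining $x_i'$ with fixed vectors to a basis, whose determinant is bounded away from zero. Hadamard's inequality for $K$ in this basis gives $\prod_{i=1}^n(x_i')^TKx_i'\ge c|K|$. Substitute this into \eqref{loss}.
\end{proof}

Put $V_1=R^\perp$, $V_2=W^\perp$ and $d_i=\dim V_i\ge1$. Then $V_1\cap V_2=0$ and $V_1+V_2=D^\perp$, so $d_1+d_2\le p-1$. The interval $(d_1,p-d_2)$ has length at least $1>w$, and so it contains a multiple of $w$. We can therefore write $n=n_1+n_2$ with integers satisfying
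\[
wn_1>d_1,\qquad wn_2>d_2 .
\]
For $i=1,2$, let $X$ contain $n_i$ points of $V_i$, any $d_i$ of which are independent.

Let $\phi_i(K)=\tr(K\Pi_{V_i})$. For $K\succeq0$, we have $\phi_i(K)=0$ exactly when $V_i\subset\ker K$. By (ii), $\phi_1+\phi_2>0$ on the compact set $\cS=\{K\in\cV_+:\|K\|=1\}$. We identify $\cM_1$ with the invertible elements of $\cS$.

On $\cS\cap\{\phi_1=\phi_2\}$, the kernel of $K$ contains neither $V_1$ nor $V_2$. It thus contains fewer than $d_i$ sample points from each $V_i$, and these points are jointly independent. Since $|K|\le1$, Lemma \ref{had} gives a constant $C$ with
\begin{equation}\label{barrier}
L_{X'}\ge-C\quad\text{on }\{\phi_1=\phi_2\},\ \text{ for all $X'$ close to }X .
\end{equation}

By (i), there are $A_i\in\cV_+$ with $\ker A_i=V_i$. Fix $K_0\in\cV\cap\cP$. As $\epsilon\to0$,
\begin{equation}\label{down}
L_X\big((A_i+\epsilon K_0)^{-1}\big)\le(wn_i-d_i)\log\epsilon+O(1)\to-\infty .
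\end{equation}
This estimate uses only that $n_i$ of the points lie in $V_i$. Taking $i=2$, we find a point at which $\phi_2<\phi_1$ and $L_X<-C-h$.

Keep the points in $V_1$ fixed, and move the other $n_2$ points slightly and generically in $\R^p$. The new sample $X'$ still satisfies \eqref{barrier}, and $L_{X'}<-C-h$ at the point just found. By genericity, any $p$ or fewer of its points, with at most $d_1$ from the first group, are independent.

On $\cS\cap\{\phi_2\le\phi_1\}$, the kernel of $K$ does not contain $V_1$, so it contains fewer than $d_1$ points of the first group. Being a proper subspace, it then contains fewer than $p$ points of $X'$ in total, and they are independent. By Lemma \ref{had} applied to $X'$, the determinant $|K|$ is bounded away from zero on
\[
U=\{\phi_2<\phi_1\}\cap\{L_{X'}<-C\}.
\]
So $U$ has compact closure in $\cM_1$. The minimum of $L_{X'}$ there is below $-C-h$. On $\partial U$ we have $L_{X'}\ge-C$, by \eqref{barrier}. Finally, $L_{X'}$ is unbounded below, by \eqref{down} with $i=1$. Thus $U$ is a trap of depth $h$. This completes the proof of Theorem \ref{main}. \qed

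\section{Examples and Applications}

For linear models, condition (a) reduces to the classical Jordan algebra condition of \cite{jensen}. If $I\in\cV$, then $\cV\cap\cP$ is $g$-convex exactly when $A^2\in\cV$ for all $A\in\cV$. Indeed, $g$-convexity gives $(I+\epsilon A)^2\in\cV$, by \eqref{QAQ}. Conversely, a space that contains $I$ and is closed under squaring is closed under $(A,B)\mapsto ABA$ and under functions of one matrix, so it contains \eqref{geo}.

\subsection{Kronecker}

Let $\R^p=\R^{p_1}\otimes\R^{p_2}$, and let $J$ exchange the two copies of $\R^{p_1}$ in $\R^p\otimes\R^p$. Every positive definite $Q=A\otimes B$ satisfies $J(Q\otimes Q)J^T=Q\otimes Q$. Conversely, take the partial trace of this identity over the second copy of $\R^p$. It shows that $(\tr Q)Q$ is the Kronecker product of the two partial traces of $Q$. So the Kronecker model of \cite{wiesel} is the group symmetry model $\cF_2(\{I,J\})$.

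\subsection{Proper quaternion with equal powers}

Tensor powers are needed even for linear models. Let $\cV$ consist of the matrices
\[
\begin{pmatrix}aI_4&B_q\\B_q^T&aI_4\end{pmatrix},
\]
where $a\in\R$ and $B_q$ represents left multiplication by a quaternion $q$. Since $B_qB_q^T=B_q^TB_q=|q|^2I_4$, this space is closed under squaring. By Theorem \ref{main}, $\cV\cap\cP=\cF_2(\{I,J\})$ for some $J$.

However, it is not of the form $\cF_1(\cK)$. Since it contains $I$, such a group would be orthogonal and would commute with $\cV$. It would then commute with the product of the four matrices with $a=0$ and $q=1,\mathrm i,\mathrm j,\mathrm k$. This product is $\diag(-I_4,I_4)$. So $\cF_1(\cK)$ would contain $\diag(I_4,3I_4)$, which is not in $\cV$. The example is one of the spin factor models in \cite{jensen}.

\subsection{Toeplitz}

Let $p\ge3$, and let $A$ have ones on the first subdiagonal and superdiagonal and zeros elsewhere. Then $(A^2)_{11}=1$ and $(A^2)_{22}=2$, so the Toeplitz matrices are not closed under squaring. For every $n>p$, the Toeplitz-constrained Tyler objective therefore has arbitrarily deep spurious minima with positive probability. Under the circulant constraint it never has any \cite{sw}.

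\subsection{Graphical models}

Given a graph on $\{1,\dots,p\}$, let $\cV$ consist of the symmetric matrices whose off-diagonal entries vanish at the non-edges. If the graph is a disjoint union of cliques, $\cV$ is closed under squaring. Otherwise the graph has an induced path $i,j,k$, and the square of its adjacency matrix has a nonzero $(i,k)$ entry. Theorem \ref{main} gives the following.

\begin{prop}
Fix $n>p$, and impose either $Q\in\cV$ or $Q^{-1}\in\cV$. Tyler's objective is free of spurious local minima for almost every sample of size $n$ if and only if the graph is a disjoint union of cliques.
\end{prop}

In particular, every banded inverse model other than the diagonal and the full one has several local minima with positive probability. So the uniqueness of the fixed point of the banded Tyler estimator, discussed in \cite{zwg}, does not hold almost surely. The complex version is covered for $n>2p$ by writing it as a real model of dimension $2p$.

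\subsection{Other likelihoods}

Consider the objectives
\begin{equation}\label{rho}
\frac1n\sum_{i=1}^n\rho(x_i^TQ^{-1}x_i)+\log|Q| ,
\end{equation}
where $\rho$ is continuous and nondecreasing on $[0,\infty)$ and $\ell(v)=\rho(e^v)$ is convex. They are $g$-convex \cite[Theorem 1]{zwg}, so they have no spurious minima on $g$-convex structures. The stability of traps gives a converse.

\begin{prop}
Let $\cM$ be a structure that is not $g$-convex. In each of the following cases, \eqref{rho} has a spurious local minimum on $\cM$ for a nonempty open set of samples.
\begin{itemize}
\item[(i)] The likelihood is generalized Gaussian, $\rho(s)=s^\beta$, with $n$ large and $0<\beta<\beta_0(\cM,n)$. For linear and inverse-linear $\cM$, every $n>p$ is allowed.
\item[(ii)] The slope of $\ell$ tends to $\kappa\in(p,\infty)$ at $+\infty$, and $n$ is large. This includes all Student likelihoods and Huber's M-estimator.
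\end{itemize}
\end{prop}

\begin{proof}
Let $X=(x_1,\dots,x_N)$ be a sample for which $L_X$ has a trap $U$.

(i) Take $n=N$. Minimizing \eqref{rho} over the scale leaves, up to a constant, the function
\[
\frac p\beta\log\Big(\frac1n\sum_i(x_i^TQ^{-1}x_i)^\beta\Big),\qquad Q\in\cM_1 .
\]
As $\beta\to0$ it tends to $L_X$ uniformly on compact sets, so it has a trap for small $\beta$. Its spurious minimum, taken with the optimal scale, is a spurious minimum of \eqref{rho}.

(ii) Fix a small $\epsilon>0$, and first consider a weighted sample. Give weight $p/(N\kappa)$ to each $\tau x_i$ with $i\ge2$, weight $p/(N\kappa)-\epsilon/2$ to $\tau x_1$, weight $\epsilon$ to $x_1$, and the remaining weight to $0$. As $\tau\to\infty$, we have $\ell(v+2\log\tau)-\ell(2\log\tau)\to\kappa v$ locally uniformly. So the objective, minus a constant, tends locally uniformly to
\[
L_X(Q)+\epsilon\big(\ell(v)-\kappa v/2\big),\qquad v=\log(x_1^TQ^{-1}x_1).
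\]
The second term tends to $+\infty$ as $v\to\pm\infty$. The map $Q\mapsto(Q/|Q|^{1/p},v)$ identifies $\cM$ with $\cM_1\times\R$, and the product of $U$ with a long open interval is a trap for the limit. It remains a trap when $\tau$ is fixed and large, the weights are rounded to multiples of $1/n$ for large $n$, and the points are slightly moved.
\end{proof}

Some restriction on $\beta$ is unavoidable in (i), by the result of \cite{zwg} for chordal graphs and $\beta\ge1/2$.

\section{Minimization Algorithm}

Traps also obstruct the standard reweighting iteration \cite{zwg}. For an inverse-linear structure and an admissible sample, it reads
\[
S_k=w\sum_{i=1}^n\frac{x_ix_i^T}{x_i^TK_kx_i},\qquad
K_{k+1}=\operatorname*{arg\,min}_{K\in\cV\cap\cP}\ \big[\tr(S_kK)-\log|K|\big] .
\]
Up to a constant, the function minimized here majorizes $L_X(K^{-1})$ and agrees with it at $K_k$. It is convex in $K$. Hence $L_X(K^{-1})\le L_X(K_k^{-1})$ on the whole segment from $K_k$ to $K_{k+1}$.

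An iteration that starts in a trap, below the least value on its boundary, therefore never leaves it. By Theorem \ref{main}, if the structure is not $g$-convex, then for every $n>p$ and every $h$ there is a nonempty open set of samples and starting points for which all iterates stay more than $h$ above the optimum.

\section{Numerical Example}

The following example can be checked by hand. Let $p=3$ and $Q^{-1}=\diag(a,b,a+b)$, which is not a $g$-convex constraint. Put $z=a/b$. The four points $(10,0,\pm1)$ and $(0,7,\pm1)$ form an admissible sample, and $e^{2L_X}$ is a constant multiple of
\[
F(z)=\frac{(z+1/101)^3(1+z/50)^3}{z^2(z+1)^2}.
\]
We have $F(3)>0.22$, $F(25)<0.13$, and $F(z)\to\infty$ as $z\to\infty$. So $F$ has a local minimum in $(3,\infty)$. The inequality $(1+y)^3\ge27y/4$ for $y\ge0$ gives $F(z)\ge0.135\,z^2/(z+1)^2>0.075$ on that interval. Since $F(1/50)<0.065$, this minimum is spurious.

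The same structure shows that the condition $n>p$ in Theorem \ref{main} cannot be weakened to $n\ge p$. For almost every sample of size $n=3$,
\[
e^{L_X}=\frac{\prod_{i=1}^3(\alpha_iz+\gamma_i)}{z(z+1)},\qquad \alpha_i,\gamma_i>0 .
\]
This function tends to infinity at both ends of $(0,\infty)$ and takes each value at most three times. Two local minima would force it to take some value four times, so it has exactly one.

\begin{thebibliography}{99}

\bibitem{tyler} D. E. Tyler, ``A distribution-free M-estimator of multivariate scatter,'' \emph{Ann. Statist.}, vol. 15, 1987.

\bibitem{amr} C. Auderset, C. Mazza and E. A. Ruh, ``Angular Gaussian and Cauchy estimation,'' \emph{J. Multivariate Anal.}, vol. 93, 2005.

\bibitem{wiesel} A. Wiesel, ``Geodesic convexity and covariance estimation,'' \emph{IEEE Trans. Signal Process.}, vol. 60, 2012.

\bibitem{sw} I. Soloveychik and A. Wiesel, ``Group symmetry and non-Gaussian covariance estimation,'' arXiv:1306.4103, 2013.

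\bibitem{stw} I. Soloveychik, D. Trushin and A. Wiesel, ``Group symmetric robust covariance estimation,'' \emph{IEEE Trans. Signal Process.}, vol. 64, 2016.

\bibitem{ms} M. Miglioli and P. Schlicht, ``Geometric aspects of similarity problems,'' arXiv:1506.06523, 2015.

\bibitem{dp} A. Dolcetti and D. Pertici, ``Elliptic isometries of the manifold of definite positive real matrices with the trace metric,'' arXiv:2001.10250, 2020.

\bibitem{mostow} G. D. Mostow, ``Some new decomposition theorems for semi-simple groups,'' \emph{Mem. Amer. Math. Soc.}, no. 14, 1955.

\bibitem{tl} A. B. Tumpach and G. Larotonda, ``Totally geodesic submanifolds in the manifold SPD of symmetric positive-definite real matrices,'' arXiv:2405.20784, 2024.

\bibitem{jensen} S. T. Jensen, ``Covariance hypotheses which are linear in both the covariance and the inverse covariance,'' \emph{Ann. Statist.}, vol. 16, 1988.

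\bibitem{stz} B. Sturmfels, S. Timme and P. Zwiernik, ``Estimating linear covariance models with numerical nonlinear algebra,'' arXiv:1909.00566, 2019.

\bibitem{zwg} T. Zhang, A. Wiesel and M. S. Greco, ``Multivariate generalized Gaussian distribution: convexity and graphical models,'' \emph{IEEE Trans. Signal Process.}, vol. 61, 2013.

\bibitem{vt} D. Vogel and D. E. Tyler, ``Robust estimators for non-decomposable elliptical graphical models,'' arXiv:1302.5251, 2013.

\bibitem{sbp} Y. Sun, P. Babu and D. P. Palomar, ``Robust estimation of structured covariance matrix for heavy-tailed elliptical distributions,'' \emph{IEEE Trans. Signal Process.}, vol. 64, 2016.

\bibitem{bwyy} H. H. Bauschke, X. Wang, J. Ye and X. Yuan, ``Bregman distances and Chebyshev sets,'' \emph{J. Approx. Theory}, vol. 159, 2009.

\bibitem{bhatia} R. Bhatia, \emph{Positive Definite Matrices}. Princeton University Press, 2007.

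\bibitem{dps} L. D\"umbgen, M. Pauly and T. Schweizer, ``M-functionals of multivariate scatter,'' \emph{Statistics Surveys}, vol. 9, 2015.

\bibitem{dt} L. D\"umbgen and D. E. Tyler, ``Geodesic convexity and regularized scatter estimators,'' arXiv:1607.05455, 2016.

\bibitem{borel} A. Borel, \emph{Linear Algebraic Groups}, 2nd ed. Springer, 1991.

\bibitem{anderson} W. N. Anderson, Jr., ``Shorted operators,'' \emph{SIAM J. Appl. Math.}, vol. 20, 1971.

\end{thebibliography}

\end{document}
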